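# On Optimal Interpolation without the Population Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oravkin and Rebeschini (2021) found the optimal response-linear interpolator in linear regression. Their formula takes the population covariance as an input. In this paper we determine, for Gaussian features, the cost of removing that input. Suppose that the covariance is only known to lie in a family of $e^t$ positive definite matrices, with no restriction on their eigenvalues or structure. From $n$ samples in dimension $d\ge\gamma n$, where $\gamma>1$, and for $1\le t\le nd$, we construct an interpolator whose risk exceeds the optimal one by at most a constant times
$$\sigma^2\,\frac{t}{d^2}\Big(1+\frac{\min\{t,d\}}{n}\Big),$$
where $\sigma^2$ is the noise variance. The same bound holds relative to the best nonlinear interpolator, for any prior with finite variance. We prove a matching lower bound. Consequently, the optimal risk is attainable up to a factor $1+o(1)$ on all such families if and only if $t=o(n^2+n\sqrt d)$. We apply the result to sparse precision matrices and to an unknown signal-to-noise ratio. Finally, we show that plugging in the maximum likelihood covariance can give diverging risk already when $t=O(n\log d)$.

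## 1 Introduction

Estimators that fit noisy training data exactly can still predict well, and linear regression is the model in which this is best understood. Bartlett et al. (2020) described the spectra for which the minimum-norm interpolator has small risk, and Hastie et al. (2022) computed its risk in the proportional limit. More recent work treats other fixed norms (Kur and Pathak, 2026; Barzilai and Shamir, 2026).

A second line of research asks which interpolator is best. Muthukumar et al. (2020) gave a lower bound valid for all interpolators, and Amari et al. (2021) optimized bias and variance separately over preconditioners. Oravkin and Rebeschini (2021, Proposition 1) minimized the whole risk over interpolators that are linear in the response. Their minimizer $w_O$ can be arbitrarily better than the minimum-norm interpolator. The cost of constraining the training error was studied further by Cheng, Duchi and Kuditipudi (2022) and, for general priors, by Cheng and Barber (2026).

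The interpolator $w_O$ depends on the population covariance $\Sigma$. So do the constructions of Vaswani et al. (2020) and Yuval and Rosset (2023), whose main analyses assume unlimited unlabeled data. Oravkin and Rebeschini observed that a ridge-regularized sample covariance is useless as a preconditioner. They found numerically that the Graphical Lasso works in several examples, and listed the absence of a guarantee as a limitation. Standard guarantees for that estimator require an incoherence condition and a sample size of order $(\text{maximum degree})^2\log d$ (Ravikumar et al., 2011). They also do not address the reuse of the same data for estimation and for interpolation.

In this paper, we replace knowledge of $\Sigma$ by an arbitrary finite list of candidates, which need not contain $\Sigma$. We use no unlabeled data and assume no bound on condition numbers. We prove an oracle inequality with leading constant one relative to $w_O$, and another relative to the optimal interpolator without the linearity restriction. The remainder is optimal up to a constant. A list of length one gives back $w_O$, and a list of length $\exp(o(n^2+n\sqrt d))$ costs nothing to first order. For example, when $d\asymp n$ this covers all precision matrices with $o(n^2/\log n)$ nonzero entries in unknown positions and polynomially bounded condition number.

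Would it suffice to select the most likely candidate and substitute it into $w_O$? We show that it would not. Our interpolator instead builds a preconditioner from a mixture of all the candidates.

## 2 Problem setup

We observe $X\in\mathbb R^{n\times d}$ and $y=Xw^\star+\xi$, where $X$, $w^\star$ and $\xi$ are independent. The entries of $\xi$ are i.i.d. with mean zero and variance $\sigma^2>0$. The prior satisfies $\mathbb Ew^\star=0$ and $\mathbb Ew^\star w^{\star T}=\frac{r^2}{d}\Phi$, and $\delta=r^2/\sigma^2$ is the signal-to-noise ratio. The following two conditions are always in force.

**Assumption 1.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

**Assumption 2.** For a fixed $\gamma>1$ we have $d\ge\gamma n$, and $n$ exceeds a constant $n_0(\gamma)$.

The positive constants $c,C$ depend only on $\gamma$ unless stated otherwise. We write $Z=X\Sigma^{-1/2}$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The expected excess risk of an estimator $w$ is
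$$\mathcal E_\Sigma(w)=\mathbb E\|w-w^\star\|_\Sigma^2,$$
where the expectation is over $X$, $w^\star$ and $\xi$.

## 3 Interpolators

An interpolator is a measurable function $w$ of $(X,y)$ with $Xw=y$ almost surely. Since $X(w-w^\star)=\xi$, every interpolator satisfies the bound of Muthukumar et al. (2020),
$$\mathcal E_\Sigma(w)\ge\mathbb E\,\xi^T(ZZ^T)^{-1}\xi=\frac{\sigma^2n}{d-n-1}.\tag{1}$$
Define
$$W_\Sigma=\Sigma^{-1}X^T(X\Sigma^{-1}X^T)^{-1},\qquad w_0=\tfrac\delta d\Phi X^T\big(I+\tfrac\delta dX\Phi X^T\big)^{-1}y,\qquad \bar w=\mathbb E(w^\star\mid X,y).$$
Of these three quantities, only $W_\Sigma$ depends on $\Sigma$.

**Definition 1.** The *optimal response-linear interpolator* and the *Bayes interpolator* are
$$w_O=w_0+W_\Sigma(y-Xw_0),\qquad w_B=\bar w+W_\Sigma(y-X\bar w).$$

The first is the interpolator of Oravkin and Rebeschini, and the two coincide when the prior and the noise are Gaussian. Their optimality is expressed by
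$$\begin{aligned}\mathcal E_\Sigma(w)-\mathcal E_\Sigma(w_B)&=\mathbb E\|w-w_B\|_\Sigma^2&&\text{for every interpolator,}\\ \mathcal E_\Sigma(w)-\mathcal E_\Sigma(w_O)&=\mathbb E\|w-w_O\|_\Sigma^2&&\text{for every interpolator linear in }y.\end{aligned}\tag{2}$$
These are standard Pythagorean identities. Given $X$, the error $\bar w-w^\star$ is orthogonal to functions of $y$, and $w_0-w^\star$ is orthogonal to linear functions of $y$. Moreover, $w-w_B$ and $w-w_O$ lie in $\ker X$, which is $\Sigma$-orthogonal to the range of $W_\Sigma$.

**Definition 2.** Let $\mathcal F=\{\Sigma_1,\dots,\Sigma_M\}$ be positive definite matrices with positive weights $\pi_b$ summing to one. The *complexity* of $\Sigma$ is
$$t(\Sigma)=1+\min_b\Big\{\log\frac1{\pi_b}+nd\,\ell(\Sigma,\Sigma_b)\Big\},\qquad \ell(\Sigma,\Sigma_b)=\log\frac{\operatorname{Tr}(\Sigma_b^{-1}\Sigma)/d}{\det(\Sigma_b^{-1}\Sigma)^{1/d}}.$$

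Here $d\ell/2$ is the Kullback–Leibler divergence from $\mathcal N(0,\Sigma)$ to the best rescaling of $\mathcal N(0,\Sigma_b)$. For uniform weights and $\Sigma\in\mathcal F$, we have $t(\Sigma)=1+\log M$.

## 4 Main results

The rate in our results is
$$\psi(t)=\frac t{d^2}\Big(1+\frac{\min\{t,d\}}n\Big)\asymp\begin{cases}t/d^2,&t\le n,\\ t^2/(nd^2),&n\le t\le d,\\ t/(nd),&t\ge d.\end{cases}$$
The first result removes $\Sigma$ from the inputs of both interpolators in Definition 1.

**Proposition 1.** For every $(\mathcal F,\pi)$ there is a matrix $\widehat W\in\mathbb R^{d\times n}$, depending only on $X$, $\mathcal F$ and $\pi$, such that $X\widehat W=I_n$ almost surely and the following holds. For every $\Sigma\succ0$, with $t=t(\Sigma)$,
$$\mathbb E\|\Sigma^{1/2}(\widehat W-W_\Sigma)\|_F^2\le C\psi(t)\,e^{Ct/(nd)}.\tag{3}$$
In particular, if $t\le 2nd$, the interpolators
$$\widehat w_O=w_0+\widehat W(y-Xw_0),\qquad \widehat w_B=\bar w+\widehat W(y-X\bar w)$$
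satisfy
$$\mathcal E_\Sigma(\widehat w_O)\le\mathcal E_\Sigma(w_O)+C\sigma^2\psi(t),\qquad \mathcal E_\Sigma(\widehat w_B)\le\mathcal E_\Sigma(w_B)+C\sigma^2\psi(t).\tag{4}$$

The remainder does not involve the signal strength, the prior, or the spectrum of any matrix. The next result shows that it cannot be improved in any of the three regimes, even by nonlinear interpolators.

**Proposition 2.** Let the prior and the noise be Gaussian, with $\Phi=I_d$, and let $20\le t\le nd$. There is a family $\mathcal F$ of at most $e^t$ matrices, each satisfying $I\preceq\Sigma\preceq(1+d/n)I$ and $\operatorname{Tr}\Sigma\le2d$, such that every interpolator $w=f(X,y,\mathcal F,r^2,\sigma^2)$ obeys
$$\max_{\Sigma\in\mathcal F}\big\{\mathcal E_\Sigma(w)-\mathcal E_\Sigma(w_O)\big\}\ge\frac{c\,\sigma^2}{1+\delta}\,\psi(t).$$

Together, the two bounds determine how much uncertainty about $\Sigma$ is compatible with optimal interpolation.

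**Proposition 3.** Let $n\to\infty$, with any $d=d(n)\ge\gamma n$.

1. If $t(\Sigma)=o(n^2+n\sqrt d)$, then $\mathcal E_\Sigma(\widehat w_O)/\mathcal E_\Sigma(w_O)\to1$ and $\mathcal E_\Sigma(\widehat w_B)/\mathcal E_\Sigma(w_B)\to1$, uniformly over priors and noise distributions.
2. If $t\ge\varepsilon(n^2+n\sqrt d)$ for a fixed $\varepsilon\in(0,1)$, then for large $n$ there are a Gaussian model and a family of at most $e^t$ matrices on which every interpolator that is not given $\Sigma$ has $\max_\Sigma\mathcal E_\Sigma(w)/\mathcal E_\Sigma(w_O)\ge1+c\varepsilon^2$.

The proofs are in the supplementary material. To construct $\widehat W$, we pair real observations into complex ones and consider the law of their span, mixed over $\mathcal F$. Yau's theorem provides a potential on the complex Grassmannian whose volume form is this mixture. A partial trace of its Hessian serves as a preconditioner. Harmonic and arithmetic means of independent copies then control the large and the small eigenvalues, respectively.

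Several ingredients come from earlier work. Mixtures are the classical way to obtain a $\log M$ penalty in density estimation (Yang and Barron, 1999). The law of the span of Gaussian vectors was studied by Chikuse (1990) and Auderset, Mazza and Ruh (2008). Prescribing a determinant through a Monge–Ampère equation, while controlling the trace by integration by parts, follows the pattern of Serre (2018); see also Fathi (2019). The lower bound uses random coding and the strong converse argument of information theory (Wolfowitz, 1957). Unknown covariance is also a source of hardness in the related problem of membership inference (Haghifam, Smith and Ullman, 2025).

## 5 Comparison of interpolators

### 5.1 Structured covariance matrices

Discretization extends Proposition 1 to continuous models.

**Proposition 4.** Fix $B$ linear spaces of symmetric matrices, each of dimension at most $k$, and let $\kappa\ge1$. There is a family $(\mathcal F,\pi)$ such that
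$$t(\Sigma)\le3+\log(2B)+k\log(3\kappa nd)$$
whenever $\Sigma$ has condition number at most $\kappa$ and either $\Sigma$ or $\Sigma^{-1}$ belongs to one of the spaces.

Suppose that $\Sigma$ or $\Sigma^{-1}$ has at most $s$ nonzero off-diagonal entries, in unknown positions. Then $k\le d+s$ and $B\le d^{2s}$. Hence the optimal risk is attained to first order as soon as
$$(d+s)\log(\kappa d)=o(n^2).$$
No degree or incoherence condition is needed. For $d\asymp n$ and fixed $\kappa\ge1+d/n$, this allows $s=o(n^2/\log n)$, whereas Proposition 2 rules out $s=d^2$. The class includes the diagonal example in which Oravkin and Rebeschini showed that the minimum-norm interpolator is arbitrarily worse than $w_O$.

### 5.2 Empirical approximation

For an isotropic prior we can also dispense with $\delta$. Suppose that $\delta$ lies in a known interval $[\delta_-,\delta_+]\subset(0,\infty)$. Let $(k_i,u_i)$ be the eigenpairs of $K=XX^T/d$. Regress $(u_i^Ty)^2$ on $(1,k_i)$ by least squares, and let $\widehat\delta$ be the ratio of slope to intercept, clipped to the interval. This is a moment estimator in the spirit of Dicker (2014). Let $w_e$ be $\widehat w_O$ with $\widehat\delta$ in place of $\delta$.

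**Proposition 5.** Let the prior and the noise be Gaussian, with $\Phi=I_d$ and with $r^2,\sigma^2$ fixed. Suppose that $n\to\infty$, $d=O(n)$, $\|\Sigma\|=O(1)$, $\liminf\operatorname{Tr}\Sigma/d>0$ and $t(\Sigma)=o(n^2)$. Then $\mathcal E_\Sigma(w_e)-\mathcal E_\Sigma(w_O)\to0$.

Thus an interpolator that is given neither $\Sigma$ nor $\delta$ provably matches $w_O$. Oravkin and Rebeschini observed this behavior numerically for a different estimator.

### 5.3 Diverging risk of the plug-in interpolator

Let $\widehat\Sigma$ maximize the likelihood of $X$ over $\mathcal F$, and put $w_{ML}=w_0+W_{\widehat\Sigma}(y-Xw_0)$.

**Proposition 6.** Let $\Phi=\Sigma=I_d$ and $\delta\le1$. There is a family $\mathcal F\ni I_d$ with $\log|\mathcal F|\le Cn\log d$ for which, with uniform weights,
$$\mathcal E_\Sigma(w_{ML})\ge c\sigma^2nd,\qquad\text{while}\qquad\mathcal E_\Sigma(\widehat w_O)-\mathcal E_\Sigma(w_O)\le C\sigma^2\frac{n\log^2d}{d^2}.$$

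## 6 Conclusion

Over the worst family of $e^t$ covariance matrices, with $20\le t\le nd$, the price of interpolating without knowing $\Sigma$ is of order $\sigma^2\psi(t)$. It is always negligible relative to the optimal risk exactly when $t=o(n^2+n\sqrt d)$.

The results have limitations. They require Gaussian features and $d\ge\gamma n$, whereas the formula for $w_O$ is distribution-free. The interpolator $\widehat w_O$ still uses $\Phi$, and $\widehat w_B$ uses the laws of the prior and the noise. The construction solves a high-dimensional partial differential equation, so we obtain neither an efficient algorithm nor a guarantee for the Graphical Lasso itself. We do not know whether the threshold for sparse precision matrices can be reached in polynomial time.

## A Supplementary Material

We use four published results.

**(F1)** (Yau, 1978.) Let $\omega_0$ be a Kähler form on a compact connected complex manifold of dimension $N$. Let $h>0$ be smooth, with $\int h\,\omega_0^N=\int\omega_0^N$. Then there is a smooth real function $u$ with $\omega_0+i\partial\bar\partial u>0$ and $(\omega_0+i\partial\bar\partial u)^N=h\,\omega_0^N$.

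**(F2)** (Tulino and Verdú, 2004, Lemma 2.10.) Let $Y\in\mathbb C^{m\times d}$ have i.i.d. standard complex Gaussian entries, with $D=d-m\ge2$. Then $\frac Dm\operatorname{Tr}(YY^*)^{-1}$ has mean $1$ and variance $d/(m(D^2-1))$.

**(F3)** (Halko et al., 2011, Proposition 10.4.) For a real standard Gaussian $\nu\times(\nu+j)$ matrix $G$ with $\nu\ge2$ and $j\ge4$, and for $s\ge1$,
$$\mathbb P\big(\|G^\dagger\|\ge s\,e\sqrt{\nu+j}/(j+1)\big)\le s^{-(j+1)}.$$

**(F4)** (Davidson and Szarek, 2001.) With probability at least $1-2e^{-s^2/2}$, all singular values of a real standard Gaussian $\nu\times p$ matrix with $\nu\le p$ lie within $\sqrt\nu+s$ of $\sqrt p$.

We also use an identity. Let $Z$ have full row rank, let $\Pi_Z$ be the orthogonal projection onto $\ker Z$, and let $Q\succ0$. Then
$$QZ^T(ZQZ^T)^{-1}-Z^\dagger=\Pi_Z(Q-I)Z^T(ZQZ^T)^{-1}.\tag{5}$$
Indeed, $(I-\Pi_Z)W=Z^\dagger$ for every right inverse $W$ of $Z$, and $\Pi_ZZ^T=0$.

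### A.1 Construction of $\widehat W$

Set
$$\eta=\frac{1-1/\gamma}8,\qquad J=1+\lceil6/\eta\rceil,\qquad m=\Big\lfloor\frac n{8J}\Big\rfloor,\qquad D=d-m.$$
Then $m\ge cn$ and $D\ge d/2$.

*The mixture.* Let $\mathrm{Gr}$ be the Grassmannian of $m$-dimensional subspaces of $\mathbb C^d$, which has complex dimension $mD$. Let $\mu_\Sigma$ be the law of the row space of $Y=(X'+iX'')/\sqrt2$, where $X'$ and $X''$ are independent $m\times d$ matrices with i.i.d. $\mathcal N(0,\Sigma)$ rows. The law $\mu_I$ is uniform. At the row space of a matrix $V$ with $VV^*=I_m$,
$$\frac{d\mu_\Sigma}{d\mu_I}=\det(\Sigma)^{-m}\det(V\Sigma^{-1}V^*)^{-d}.\tag{6}$$
To see this, write $Y=AV$ with $A\in\mathbb C^{m\times m}$. Lebesgue measure becomes a multiple of $|\det A|^{2D}\,dA\,d\mu_I$, and integrating the Gaussian density over $A$ gives (6). Thus $q=\sum_b\pi_b\mu_{\Sigma_b}$ has a smooth positive density.

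*The potential.* Call a smooth real function $\phi$ on full-rank $m\times d$ complex matrices a *potential* if $\phi(AY)=\phi(Y)+\log|\det A|^2$ for all invertible $A$. Its Levi form
$$\mathcal L_Y(E)=\partial_s\partial_{\bar s}\,\phi(Y+sE)\big|_{s=0}$$
satisfies $\mathcal L_{AY}(AE)=\mathcal L_Y(E)$ and descends to a $(1,1)$-form on $\mathrm{Gr}$.

The potential $\phi_0(Y)=\log\det YY^*$ gives the unitarily invariant Kähler form $\omega_0$, whose normalized volume is $\mu_I$. Its Levi form at $V$ equals $\|E\|_F^2$ when $VV^*=I$ and $EV^*=0$. Every other potential is $\phi_0+u$ for a smooth function $u$ on $\mathrm{Gr}$.

By (F1), we can fix a potential $\phi$ whose form is positive and has normalized volume $q$. With its Levi form, define
$$H_Y(x)=\frac Dm\sum_{a=1}^m\mathcal L_Y(e_ax^T),\qquad x\in\mathbb C^d.\tag{7}$$
This is a nonnegative Hermitian form whose kernel is the row space of $Y$.

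*The preconditioner.* Split $X$ into two halves $X_1,X_2$, whose numbers of rows differ by at most one. From $X_2$ take $2J$ disjoint blocks of $2m$ rows, and let $H_1,\dots,H_{2J}$ be the corresponding forms (7). For real $x$, define
$$\begin{aligned}P_i(x)&=\min\{H_i(x+v):v\text{ in the complex row space of }X_2\},\\ Q_l(x)&=2\min_{x'+x''=x}\{P_{2l-1}(x')+P_{2l}(x'')\},\qquad Q=\frac1J\sum_{l=1}^JQ_l.\end{aligned}$$
We identify these real quadratic forms with symmetric matrices. Each has range $\ker X_2$, and on that space $Q_l=2(P_{2l-1}^{-1}+P_{2l}^{-1})^{-1}$.

The columns of $\widehat W$ belonging to the first half are
$$\widehat W_1=QX_1^T(X_1QX_1^T)^{-1}.$$
Almost surely $X_1\widehat W_1=I$ and $X_2\widehat W_1=0$. Exchanging the halves defines the remaining columns, so $X\widehat W=I_n$.

*Whitening.* The function $Y\mapsto\phi(Y\Sigma^{1/2})$ is again a positive potential. Its normalized volume is the mixture associated with the matrices $\Sigma^{-1/2}\Sigma_b\Sigma^{-1/2}$. Applied to this potential and the data $Z$, the construction returns $\Sigma^{1/2}\widehat W$. The complexity $t$ is unchanged, and $\Sigma^{1/2}W_\Sigma=Z^\dagger$. We may therefore assume $\Sigma=I$ when proving (3).

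### A.2 Two lemmas

Define
$$f(\lambda)=\lambda-1-\log\lambda,\qquad g(\lambda)=(\lambda-1)^2\min\Big\{1,\frac d{n\lambda}\Big\}.$$
Both vanish at $1$, decrease on $(0,1]$ and increase on $[1,\infty)$. From $\log\lambda\le\lambda/2$ and $f(\lambda)\ge(\lambda-1)^2/(2\max\{1,\lambda\})$ we get
$$\lambda\le2+2f(\lambda),\qquad g(\lambda)\le2f(\lambda)\min\{\max\{1,\lambda\},d/n\}.\tag{8}$$

**Lemma 1.** Let $\Sigma=I$, and let $S$ be the row space of $Y$. View $H=H_Y$ as a positive definite matrix on $S^\perp$. Let $\lambda_*(H)$ be its $\lceil\eta d\rceil$-th smallest eigenvalue, and put $\alpha(H)=\max\{1,1/\lambda_*(H)\}$. Then
$$\mathbb E\operatorname{Tr}f(H)\le Ct/n,\qquad\mathbb E\,\alpha(H)^{\eta/3}\le Ce^{Ct/(nd)}.$$

*Proof.* By unitary invariance we can realize $Y=U\operatorname{diag}(s_1,\dots,s_m)V$. Here $U$ is unitary, the singular values $s_a$ are exchangeable, and $V$ is a uniformly distributed matrix with orthonormal rows, independent of $(s_a)$.

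Let $\mathsf M$ be the $mD\times mD$ matrix of $\mathcal L_V$ on $\{E:EV^*=0\}$, with the Frobenius inner product. Let $\mathsf M_a$ be its diagonal block $x\mapsto\mathcal L_V(e_ax^T)$ on $S^\perp$. The sum in (7) is a trace over $\mathbb C^m$, so we may replace $e_a$ by $Ue_a$ there. This gives
$$H=\sum_a\beta_a\mathsf M_a,\qquad\beta_a=\frac D{ms_a^2}.$$

Write $\phi=\phi_0+u$. Then $\operatorname{Tr}\mathsf M-mD$ is the complex Laplacian of $u$, which integrates to zero on $\mathrm{Gr}$. Also, $\det\mathsf M$ is the ratio of the two volume forms. Hence
$$\mathbb E\operatorname{Tr}\mathsf M=mD,\qquad\det\mathsf M=\frac{dq}{d\mu_I}(S)=:\Lambda^{-md}.\tag{9}$$
By (6) and the arithmetic–geometric mean inequality, for every $b$,
$$\Lambda\le\pi_b^{-1/(md)}\det(\Sigma_b)^{1/d}\,\frac{\operatorname{Tr}(V\Sigma_b^{-1}V^*)}m.$$
The last factor has mean $\operatorname{Tr}(\Sigma_b^{-1})/d$. Since $m\le n$, optimizing over $b$ yields
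$$\mathbb E\Lambda\le e^{t/(md)}.\tag{10}$$

*First bound.* Put $\beta=\sum_a\beta_a$. By (F2) and exchangeability, $\mathbb E\beta_a=\mathbb E(\beta_a/\beta)=1/m$. Independence and (9) give $\mathbb E\operatorname{Tr}H=D$. Concavity of $\log\det$, followed by Fischer's inequality $\det\mathsf M\le\prod_a\det\mathsf M_a$, gives
$$\mathbb E\log\det H\ge D\,\mathbb E\log\beta+\frac1m\sum_a\mathbb E\log\det\mathsf M_a\ge D\,\mathbb E\log\beta-d\,\mathbb E\log\Lambda.$$
By (10), Jensen's inequality and $\mathbb E\beta=1$,
$$\mathbb E\operatorname{Tr}f(H)\le t/m+D\,\mathbb Ef(\beta).$$

Let $T=\|Y\|_F^2/(md)$, which has mean $1$ and variance $1/(md)$. Cauchy–Schwarz gives $1/\beta\le2T$. We have $f(\beta)\le(\beta-1)^2/\beta$, which is at most $4(\beta-1)^2$ when $\beta\ge1/4$. When $\beta<1/4$, we have $T>2$ and $f(\beta)\le2T\le4(T-1)^2$. Thus (F2) gives $\mathbb Ef(\beta)\le C/(md)$. As $t\ge1$ and $m\ge cn$, the first bound follows.

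*Second bound.* Let $\bar H=\frac1m\sum_a\mathsf M_a$ and $j=\lceil\eta d\rceil$, so that $D-j\ge d/4$. As above, $\mathbb E\operatorname{Tr}\bar H=D$ and $\det\bar H\ge\Lambda^{-d}$. Applying the arithmetic–geometric mean inequality to the $D-j$ largest eigenvalues gives
$$\Lambda^{-d}\le\lambda_*(\bar H)^j\,(1+4\operatorname{Tr}\bar H/d)^d.$$
Since $j\ge\eta d$ and $H\succeq(D/\|Y\|^2)\bar H$,
$$\alpha(H)^\eta\le(1+\|Y\|^2/D)\,(1+\Lambda)\,(1+4\operatorname{Tr}\bar H/d).$$
Take cube roots and apply Hölder's inequality, using (10) and the bound $\mathbb E\|Y\|^2\le Cd$ from (F4). ∎

**Lemma 2.** Let $G$ be a real standard Gaussian $\nu\times p$ matrix, where $2\le\nu\le n$ and $p=\nu+d-n$. Let $Q\succ0$ be a fixed $p\times p$ matrix with at most $(d-n)/2$ eigenvalues below $1/\alpha$, where $\alpha\ge1$. Then
$$\mathbb E\|QG^T(GQG^T)^{-1}-G^\dagger\|_F^2\le C\alpha^2\frac n{d^2}\operatorname{Tr}g(Q).$$

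*Proof.* By rotation invariance, take $Q=\operatorname{diag}(\lambda_j)$. Let $z_j$ be the columns of $G$, and put $A=\sum_j\lambda_jz_jz_j^T$. By (5), the squared norm is at most $\sum_j(\lambda_j-1)^2|A^{-1}z_j|^2$. Because $A\succeq\lambda_jz_jz_j^T$, we have $z_j^TA^{-1}z_j\le1/\lambda_j$. Therefore
$$|A^{-1}z_j|^2\le\min\big\{|z_j|^2\|A^{-1}\|^2,\ \|A^{-1}\|/\lambda_j\big\}.$$

Let $G'$ consist of the columns with $\lambda_j\ge1/\alpha$. Their number lies between $\nu+(d-n)/2\ge\nu+cd$ and $d$, and $A\succeq G'G'^T/\alpha$. Integrating the tail in (F3) gives $\mathbb E\|A^{-1}\|^4\le C\alpha^4/d^4$. Together with $\mathbb E|z_j|^4\le3n^2$ and Cauchy–Schwarz, this yields
$$\mathbb E|A^{-1}z_j|^2\le C\alpha^2\min\Big\{\frac n{d^2},\frac1{d\lambda_j}\Big\}.$$
Summing over $j$ proves the lemma. ∎

### A.3 Proof of Proposition 1

Take $\Sigma=I$, and regard $P_i$, $Q_l$ and $Q$ as matrices on $\ker X_2$.

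*Step 1: counting eigenvalues.* Let $N_+(A,s)$ and $N_-(A,s)$ be the numbers of eigenvalues of $A$ strictly above and strictly below $s$. We use two consequences of the min–max principle.

- For an arithmetic mean of matrices, each count is at most the sum of the individual counts. Indeed, one intersects the subspaces on which the individual Rayleigh quotients are at most $s$, or at least $s$. By inversion, the same holds for a harmonic mean.
- Passing to a Schur complement increases neither count, because a Schur complement is the inverse of a compression of the inverse.

The matrix $P_i$ is the real part of the Schur complement of $H_i$ on the complexification of $\ker X_2$. A real part is the mean of a Hermitian matrix and its conjugate, which have the same spectrum. Hence $N_\pm(P_i,s)\le2N_\pm(H_i,s)$, and
$$N_\pm(Q_l,s)\le2N_\pm(H_{2l-1},s)+2N_\pm(H_{2l},s),\qquad N_\pm(Q,s)\le\sum_lN_\pm(Q_l,s).\tag{11}$$
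These inequalities pass to $\operatorname{Tr}f$ and $\operatorname{Tr}g$, because for $h\in\{f,g\}$,
$$\operatorname{Tr}h(A)=\int_0^1N_-(A,s)|h'(s)|\,ds+\int_1^\infty N_+(A,s)h'(s)\,ds.$$

*Step 2: large eigenvalues.* Put $L_i=\operatorname{Tr}f(H_i)$. By Step 1, $\operatorname{Tr}f(Q_l)\le2(L_{2l-1}+L_{2l})$. We also have $Q_l\preceq2P_i$ for both $i\in\{2l-1,2l\}$, and $\|P_i\|\le\|H_i\|\le2+2L_i$ by (8). The second inequality in (8), followed by (11), now gives
$$\operatorname{Tr}g(Q)\le16\sum_l\Gamma_l,\qquad\Gamma_l=(L_{2l-1}+L_{2l})\min\big\{1+\min\{L_{2l-1},L_{2l}\},\,d/n\big\}.$$
The $L_i$ are independent, and $(L+L')\min\{L,L'\}\le2LL'$. Lemma 1 therefore implies
$$\mathbb E\Gamma_l\le C\frac tn\min\Big\{1+\frac tn,\frac dn\Big\}\le C\frac{d^2}n\psi(t).\tag{12}$$

*Step 3: small eigenvalues.* Let $\alpha_l=\max\{\alpha(H_{2l-1}),\alpha(H_{2l})\}$ and $\alpha_*=\min_l\alpha_l$. By (11),
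$$N_-(Q_l,1/\alpha_l)\le4(\lceil\eta d\rceil-1)\le(d-n)/2.$$
Since $Q\succeq Q_l/J$ for every $l$, the matrix $Q$ satisfies the hypothesis of Lemma 2 with $\alpha=J\alpha_*$.

*Step 4: the risk.* Given $X_2$, the restriction $G$ of $X_1$ to $\ker X_2$ is standard Gaussian, with the dimensions required in Lemma 2. The columns of $X^\dagger$ belonging to the first half are the minimum-norm solutions of $X_1w=e_i$, $X_2w=0$. They therefore form $G^\dagger$. Lemma 2 gives
$$\mathbb E\|\widehat W_1-G^\dagger\|_F^2\le C\frac n{d^2}\sum_l\mathbb E(\alpha_*^2\Gamma_l).$$
Because $(J-1)\eta/3\ge2$, we have $\alpha_*^2\le\prod_{l'\ne l}\alpha_{l'}^{\eta/3}$. These factors and $\Gamma_l$ depend on disjoint blocks of rows, so they are independent. By Lemma 1 and (12), the right side is at most $C\psi(t)e^{Ct/(nd)}$. The same argument applies to the other half, which proves (3).

Finally, return to general $\Sigma$, and let $e$ be either $y-Xw_0$ or $y-X\bar w$. In the first case, $\mathbb E(ee^T\mid X)=\sigma^2(I+\frac\delta dX\Phi X^T)^{-1}$. In the second, $e=\mathbb E(\xi\mid X,y)$. In both cases $\mathbb E(ee^T\mid X)\preceq\sigma^2I$. By (2), each risk difference in (4) equals
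$$\mathbb E\|(\widehat W-W_\Sigma)e\|_\Sigma^2\le\sigma^2\,\mathbb E\|\Sigma^{1/2}(\widehat W-W_\Sigma)\|_F^2.$$
Together with (3), this proves (4). ∎

### A.4 Proof of Proposition 2

*Step 1: a random family.* Let $\varepsilon=\min\{1/400,(\gamma-1)/2\}$ and $\tau=\varepsilon t$. Choose
$$(k,\theta)=\begin{cases}(1,\sqrt{\tau/n}),&\tau\le n,\\(1,\tau/n),&n<\tau\le d,\\(\lfloor\tau/d\rfloor,d/n),&\tau>d.\end{cases}$$
In each case,
$$k\le\min\Big\{n,\frac{d-n}2\Big\},\quad\theta\le\min\Big\{\frac dn,t\Big\},\quad nk\min\{\theta,\theta^2\}\le\tau,\quad\frac{nk\theta^2}{d^2}\ge\frac{\psi(\tau)}4\ge c\psi(t).\tag{13}$$
Let $M=\lfloor e^t\rfloor$. For $b\le M$, put $\Sigma_b=I+\theta P_b$, where the $P_b$ are independent uniformly distributed orthogonal projections of rank $k$. These matrices satisfy the stated spectral and trace bounds.

Draw $b_*$ uniformly and generate $X$ from $\Sigma_{b_*}$. By (2), the risk difference to be bounded is $\mathbb E\|w-w_O\|_\Sigma^2$. It suffices to bound from below the Bayes risk for this loss, averaged over the random family, since some realization of the family then attains the bound.

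*Step 2: the posterior is spread out.* Let $p_b$ and $p_0$ be the densities of $X$ under $\Sigma_b$ and $I$. The law of $y$ given $X$ does not involve $b_*$, so the posterior of $b_*$ is $\rho_b=p_b/\sum_{b'=1}^Mp_{b'}$. Define
$$\mathcal T=\Big\{b:\rho_b\le\frac1{4(1+\theta)}\Big\},\qquad \rho(\mathcal T)=\sum_{b\in\mathcal T}\rho_b.$$

Under $p_b$, the variable $\log(p_b/p_0)$ has the law of $\frac12(\theta\chi^2_{nk}-nk\log(1+\theta))$. By (13), its mean is at most $\tau/2$ and its variance is at most $(\tau+\tau^2)/2$. By Chebyshev's inequality, it exceeds $t/2$ with probability at most $16\varepsilon\le1/25$.

For each $X$, at most $4(1+\theta)$ indices lie outside $\mathcal T$. Hence, for $t\ge20$,
$$\mathbb P(b_*\notin\mathcal T)\le\frac1{25}+\frac1M\int\sum_{b\notin\mathcal T}e^{t/2}p_0\le\frac1{25}+\frac{4(1+t)e^{t/2}}M\le\frac2{25}.$$
Since $\mathbb E(1-\rho(\mathcal T))=\mathbb P(b_*\notin\mathcal T)$, Markov's inequality shows that the event
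$$\mathcal A=\{b_*\in\mathcal T,\ \rho(\mathcal T)\ge1/2\}$$
has probability at least $3/4$.

*Step 3: reflection.* Put $e=y-Xw_0$ and $\Delta_b=X^\dagger-W_{\Sigma_b}$, and let $\Pi$ be the projection onto $\ker X$. Every interpolator can be written as $w=w_0+X^\dagger e+v$ with $v\in\ker X$. Under $\Sigma_b$ we then have $w-w_O=v+\Delta_be$.

Let $a_b=\Pi\Sigma_b\Delta_be$. Using $\Sigma_b\succeq I$ and minimizing over $v$, on the event $\rho(\mathcal T)\ge1/2$ we obtain
$$\min_v\sum_b\rho_b\|v+\Delta_be\|_{\Sigma_b}^2\ge\sum_{b\in\mathcal T}\rho_b\|\Delta_be\|_{\Sigma_b}^2-2\Big|\sum_{b\in\mathcal T}\rho_ba_b\Big|^2.\tag{14}$$

Fix $(X,y)$. The reflection $R=I-2\Pi$ satisfies $XR=X$. Replacing a single $P_b$ by $RP_bR$ preserves the uniform measure and the value $p_b(X)$. It therefore preserves the conditional law of the family and all the posterior weights. It sends $\Delta_b$ to $R\Delta_b$, leaves $\|\Delta_be\|_{\Sigma_b}$ unchanged, and sends $a_b$ to $-a_b$.

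The cross terms in the last square of (14) thus have conditional mean zero. For $b\in\mathcal T$, the diagonal terms satisfy
$$\rho_b^2|a_b|^2\le\rho_b^2(1+\theta)\|\Delta_be\|_{\Sigma_b}^2\le\tfrac14\rho_b\|\Delta_be\|_{\Sigma_b}^2.$$
Given $X$, the vector $e$ has covariance $\sigma^2(I+\delta XX^T/d)^{-1}$, and $\mathcal A$ does not depend on $y$. The averaged Bayes risk is therefore at least
$$\frac12\,\mathbb E\big[\mathbf 1_{\mathcal A}\|\Delta_{b_*}e\|^2_{\Sigma_{b_*}}\big]\ge\frac{\sigma^2}2\,\mathbb E\bigg[\mathbf 1_{\mathcal A}\frac{\|\Sigma_{b_*}^{1/2}\Delta_{b_*}\|_F^2}{1+\delta\|X\|^2/d}\bigg].\tag{15}$$

*Step 4: the size of $\Delta_{b_*}$.* Drop the index $b_*$. Choose coordinates in which $P$ projects onto the first $k$ axes, and split the columns of $Z$ accordingly as $(Z',Z'')$. Identity (5) with $Q=\Sigma$ gives
$$\Sigma^{1/2}\Delta=\theta\,\Pi_ZPZ^T(XX^T)^{-1}.$$
By the Woodbury formula, the leading $k\times k$ block of $\Pi_Z$ is $(I+Z'^T(Z''Z''^T)^{-1}Z')^{-1}$.

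By (13), (F4) and Chebyshev's inequality, with probability at least $3/4$ we have
$$\|Z\|^2\le9d,\qquad\|Z'\|^2\le9n,\qquad Z''Z''^T\succeq cd\,I,\qquad\|Z'\|_F^2\ge nk/2.$$
On this event the block above is at least $cI$, and $\|X\|^2\le\|Z\|^2+\theta\|Z'\|^2\le18d$. Consequently
$$\|\Sigma^{1/2}\Delta\|_F^2\ge c\,\theta^2nk/d^2\ge c\psi(t).$$
The intersection of this event with $\mathcal A$ has probability at least $1/2$. Substituting into (15) completes the proof. ∎

### A.5 Proof of Proposition 3

We have
$$\frac dn\psi(t)=\frac t{nd}+\min\Big\{\frac{t^2}{n^2d},\frac t{n^2}\Big\}.$$
This tends to zero if $t=o(n^2+n\sqrt d)$. The first part then follows from (1) and (4).

For the second part, apply Proposition 2 with $\delta=n/d$ and with $t'=\min\{t,nd\}$ in place of $t$. Since $t'\ge\varepsilon\max\{n^2,n\sqrt d\}$, we have $\psi(t')\ge\varepsilon^2n/d$. The matrix $I-W_\Sigma X$ is a $\Sigma$-orthogonal projection, so on the resulting family
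$$\mathcal E_\Sigma(w_O)\le\mathcal E_\Sigma(W_\Sigma y)\le\frac{r^2\operatorname{Tr}\Sigma}d+\frac{\sigma^2n}{d-n-1}\le C\sigma^2\frac nd.$$
Dividing the bound of Proposition 2 by this quantity gives the claim. ∎

### A.6 Proof of Proposition 4

Let $\varepsilon=1/(nd)$. In each space, take a maximal $\varepsilon$-separated subset, in operator norm, of the matrices with spectrum in $[1,\kappa]$. A volume comparison bounds its size by $(3\kappa/\varepsilon)^k$. Let $\mathcal F$ consist of all these matrices and their inverses, with uniform weights.

The function $\ell$ is scale invariant, so we may rescale $\Sigma$ until the relevant one of $\Sigma$ and $\Sigma^{-1}$ has spectrum in $[1,\kappa]$. For some $b$, the eigenvalues of $\Sigma_b^{-1}\Sigma$ then lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. Hence $nd\,\ell(\Sigma,\Sigma_b)\le2$, and the bound follows from Definition 2. ∎

### A.7 Proof of Proposition 5

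In this proof, constants may depend on all the fixed quantities in the statement.

*Consistency of $\widehat\delta$.* Given $X$, the variables $(u_i^Ty)^2$ are independent, with mean $\sigma^2+r^2k_i$ and variance $2(\sigma^2+r^2k_i)^2$. By (F4), $\|K\|\le C$ with probability tending to one. The empirical variance of the $k_i$ is
$$\frac1n\Big\|K-\frac{\operatorname{Tr}K}nI\Big\|_F^2\ge\frac{\|X_1X_2^T\|_F^2}{nd^2}.$$

Let $n_1,n_2$ be the sizes of the two halves. Given $X_2$, the numerator has mean $n_1\operatorname{Tr}(X_2\Sigma X_2^T)$ and relative variance at most $2/n_1$. That trace has mean $n_2\operatorname{Tr}\Sigma^2\ge cnd$ and relative variance at most $2/n_2$. So the empirical variance is at least $c$ with probability tending to one.

On these events the least squares coefficients are conditionally unbiased for $(\sigma^2,r^2)$, with variance $O(1/n)$. Since $\widehat\delta$ is bounded, it follows that $\mathbb E(\widehat\delta-\delta)^2\to0$.

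*Stability in $\delta$.* Let $\widehat w(s)$ be $\widehat w_O$ computed with $s\in[\delta_-,\delta_+]$ in place of $\delta$. Then
$$\widehat w'(s)=(I-W_\Sigma X)\tfrac1dX^T(I+sK)^{-2}y-(\widehat W-W_\Sigma)K(I+sK)^{-2}y.$$
Given $X$, this is a centered Gaussian vector, and $y$ has covariance $\sigma^2(I+\delta K)$. The function $x^j(1+sx)^{-4}(1+\delta x)$ is bounded on $x\ge0$ for $j=1,2$, uniformly in $s$. Since $I-W_\Sigma X$ is a $\Sigma$-orthogonal projection and $\|\Sigma\|\le C$,
$$\mathbb E\big(\|\widehat w'(s)\|_\Sigma^2\mid X\big)\le C(1+\Xi),\qquad\Xi=\|\Sigma^{1/2}(\widehat W-W_\Sigma)\|_F^2.$$

We have $\|w_e-\widehat w_O\|_\Sigma^2\le|\widehat\delta-\delta|\int_{\delta_-}^{\delta_+}\|\widehat w'(s)\|_\Sigma^2\,ds$. A centered Gaussian vector $v$ satisfies $\mathbb E|v|^4\le3(\mathbb E|v|^2)^2$, so conditional Cauchy–Schwarz gives
$$\mathbb E\|w_e-\widehat w_O\|_\Sigma^2\le C\,\mathbb E\Big[(1+\Xi)\,\mathbb E\big((\widehat\delta-\delta)^2\mid X\big)^{1/2}\Big]\le C\big(\mathbb E(\widehat\delta-\delta)^2\big)^{1/2}+C\,\mathbb E\Xi.$$
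By Proposition 1, both $\mathbb E\Xi$ and $\mathbb E\|\widehat w_O-w_O\|_\Sigma^2$ tend to zero. Hence $\mathbb E\|w_e-w_O\|_\Sigma^2\to0$. Here $w_O=w_B$, so (2) completes the proof. ∎

### A.8 Proof of Proposition 6

Put $\varepsilon=d^{-3}$. Let $\mathcal U$ be an $\varepsilon$-net of the unit sphere of a fixed $(n+1)$-dimensional subspace, with $|\mathcal U|\le(3/\varepsilon)^{n+1}$. Let $\mathcal F$ consist of $I$ and the matrices $\Sigma_u$ defined by
$$\Sigma_u^{-1}=I+(\varepsilon^{-2}-1)uu^T,\qquad u\in\mathcal U.$$
Then $\log|\mathcal F|\le Cn\log d$, and the bound for $\widehat w_O$ follows from (3) as at the end of Section A.3.

With probability at least $1/2$, the following three statements hold together.

- $\|X\|\le3\sqrt d$, by (F4).
- $\min_{u\in\mathcal U}|Xu|\le3\varepsilon\sqrt n$. Indeed, the subspace contains a unit null vector of $X$, and the restriction of $X$ to it has norm at most $3\sqrt n$ by (F4).
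- $\min_{u\in\mathcal U}|Xu|\ge\varepsilon^{3/2}\sqrt n$, by a union bound with $\mathbb P(\chi_n^2\le nx)\le(ex)^{n/2}$.

The log-likelihood ratio of $\Sigma_u$ to $I$ is $n\log(1/\varepsilon)-(\varepsilon^{-2}-1)|Xu|^2/2$. On the event above it is positive at the minimizer $u$ of $|Xu|$, so $\widehat\Sigma=\Sigma_u$. The matrix $A=X\Sigma_u^{-1}X^T$ has norm at most $18d$. Therefore
$$\|W_{\widehat\Sigma}\|_F\ge|W_{\widehat\Sigma}^Tu|=\varepsilon^{-2}|A^{-1}Xu|\ge\frac{\varepsilon^{-1/2}\sqrt n}{18d}=\frac{\sqrt{nd}}{18}.$$
On the same event, the conditional covariance of $e=y-Xw_0$ is at least $\sigma^2I/10$. Since $w_0-w^\star$ is orthogonal to linear functions of $y$,
$$\mathcal E_I(w_{ML})\ge\mathbb E|W_{\widehat\Sigma}\,e|^2\ge c\sigma^2nd.\qquad∎$$
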